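# The Number of Independent Witnesses in Simple Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Theta$ be a binary hypothesis, and let a sample $X$ have law $p$ or $q$ according to $\Theta$. Pensia, Jog, and Loh showed that the number of conditionally independent samples needed to test $p$ against $q$ is of order $H(\Theta)/I(\Theta;X)$. The same ratio bounds a different quantity from above: the number of samples that can each have the prescribed relation to $\Theta$ while being *mutually* independent. We determine this *witness number* up to universal constants, for every prior and under the same regularity condition. It is the minimum of the sample complexity and one further term, which is computed from single-sample tests with erasures and is finite only if a sample can give strong evidence in either direction. The formula follows from a criterion for arbitrary non-identical samples, proved by combining a priority rule with a lemma that repairs marginals exactly. We also show that, for any number of hypotheses and likelihood ratios close to one, the witness number is the reciprocal of the strong data processing constant, again up to universal constants.

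## 1 Introduction

In simple binary hypothesis testing, a hidden bit $\Theta$ with $\mathbb P(\Theta=1)=\pi\in(0,1/2]$ selects one of two known distributions on a finite set. Each sample has law $p$ if $\Theta=1$ and law $q$ if $\Theta=0$. The samples are usually taken to be independent given $\Theta$, and the basic question is how many are needed.

**Definition 1.1 (Sample complexity).** The sample complexity $n^*_{\mathrm B}(p,q,\pi,\delta)$ is the least number of conditionally independent samples from which $\Theta$ can be guessed with error probability at most $\delta$.

Let $\mathrm h^2(p,q)=\frac12\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Pensia, Jog, and Loh [PJL24, Theorem 2.1] proved that if $\mathrm h^2(p,q)\le 1/8$, then for every prior
$$n^*_{\mathrm B}(p,q,\pi,\pi/4)\asymp \frac{H(\Theta)}{I(\Theta;X)}.\tag{1}$$
The lower bound holds because mutual information is subadditive over conditionally independent samples.

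Such samples are correlated with one another through $\Theta$. Informative samples can also be independent outright. For example, take $n$ fair coins, with $n$ odd, and let $\Theta$ be their majority. Each coin says something about $\Theta$ and nothing about the other coins.

**Definition 1.2 (Independent witnesses).** Pairs $(p_1,q_1),\dots,(p_n,q_n)$ are *realizable* under the prior $\pi$ if there is a joint law of $(\Theta,X_1,\dots,X_n)$ such that:

1. $\mathbb P(\Theta=1)=\pi$, and $X_i$ has law $p_i$ given $\Theta=1$ and law $q_i$ given $\Theta=0$;
2. $X_1,\dots,X_n$ are mutually independent.

For $p\neq q$, the *witness number* $n^\perp(p,q,\pi)$ is the largest $n$ for which $n$ copies of $(p,q)$ are realizable.

The witness number is the number of agents who can each be given a signal of prescribed quality while learning nothing about each other's signals [HST21]. It also measures the power of selective reporting. Suppose a data set is drawn i.i.d. from $\pi p+(1-\pi)q$ and is published, depending on its contents, with overall probability $\pi$. Every entry of the published data can be made to have law exactly $p$ if and only if there are at most $n^\perp$ entries.

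Over independent samples, mutual information is *super*additive. Hence $nI(\Theta;X_1)\le I(\Theta;X_1,\dots,X_n)\le H(\Theta)$, that is,
$$n^\perp(p,q,\pi)\le \frac{H(\Theta)}{I(\Theta;X)}.\tag{2}$$
By (1), the witness number is at most a constant times the sample complexity.

Examples suggest that the two are comparable. In the majority example, each of the $n$ coins has conditional bias of order $n^{-1/2}$, which takes order $n$ samples to detect. For $p=\mathrm{Ber}(0)$ and $q=\mathrm{Ber}(\epsilon)$, realizability means $(1-(1-\pi)\epsilon)^n\ge\pi$, so $n^\perp\asymp\log(1/\pi)/\epsilon$ for small $\epsilon$. With $p$ and $q$ exchanged, it means $(1-\pi\epsilon)^n\ge1-\pi$, so $n^\perp\asymp1/\epsilon$. These are exactly the two asymmetric sample complexities highlighted in [PJL24].

The agreement can also fail completely. If $p=(1-\epsilon,\epsilon,0)$ and $q=(1-\epsilon,0,\epsilon)$, two independent witnesses would sometimes prove both hypotheses at once. Thus $n^\perp=1$, although the sample complexity is of order $1/\epsilon$.

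> **Question 1.3.** What is the witness number, and when does it agree with the sample complexity?

Definition 1.2 makes sense in greater generality, which suggests a second question.

> **Question 1.4.** What replaces $H(\Theta)/I(\Theta;X)$ when the witnesses are not identical, or when there are many hypotheses?

## 2 Our results

Section 2.1 answers Question 1.3. Sections 2.2 and 2.3 address the two parts of Question 1.4.

### 2.1 Identical witnesses

Let $m=\pi p+(1-\pi)q$ be the law of a sample, and let $y(x)=\pi p(x)/m(x)$ be the posterior probability that $\Theta=1$.

**Definition 2.1 (Conflict number).** With division by zero giving $\infty$, let
$$\kappa(p,q,\pi)=\inf_{\substack{\sqrt\pi\le\tau<1\\ 0<\sigma\le1/4}}\ \max\left\{\frac{\sigma}{p(y\ge\tau)},\ \frac{\log(1/\tau)}{m(y\le\sigma\pi)}\right\}.$$

**Theorem 2.2 (Witness number).** For all $\pi\in(0,1/2]$ and all $p\ne q$ with $\mathrm h^2(p,q)\le1/8$,
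$$n^\perp(p,q,\pi)\asymp\min\left\{n^*_{\mathrm B}(p,q,\pi,\pi/4),\ 1+\kappa(p,q,\pi)\right\}.$$

To interpret $\kappa$, let each witness run a test with erasures. She declares $1$ if her posterior is at least $\tau$, declares $0$ if it is at most $\sigma\pi$, and abstains otherwise. Independent witnesses will sometimes make opposite declarations, and then one side must be wrong.

1. If $n\gg\sigma/p(y\ge\tau)$, a witness who declares $0$ is contradicted too often to lose these disputes and keep her posterior below $\sigma\pi$.
2. If $n\gg\log(1/\tau)/m(y\le\sigma\pi)$, a witness who declares $1$ is contradicted too often to lose them and keep her posterior above $\tau$.

The theorem says that this conflict and the entropy bound (2) are the only obstructions. In many cases there is no conflict.

**Corollary 2.3.** In the setting of Theorem 2.2, write $n^*=n^*_{\mathrm B}(p,q,\pi,\pi/4)$.

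1. If $p\le q/\sqrt\pi$ everywhere, or $p\ge q/4$ everywhere, then $n^\perp(p,q,\pi)\asymp n^*$.
2. In all cases, $n^\perp\left(\frac{p+m}2,\frac{q+m}2,\pi\right)\asymp n^*$.

Thus the sample complexity always has the order of a witness number, once each witness answers at random half of the time. Without this noise, every intermediate order occurs.

**Example 2.4.** Let $\pi=1/2$, $0<\epsilon\le1/8$, and $0\le\beta\le1/8$. Take $p=(1-\epsilon,\epsilon(1-\beta),\epsilon\beta)$ and $q=(1-\epsilon,\epsilon\beta,\epsilon(1-\beta))$. The posteriors are $1/2$, $1-\beta$, and $\beta$, so $\kappa\asymp\beta/\epsilon$. Hence $n^\perp\asymp1+\beta/\epsilon$, whereas $n^*\asymp1/\epsilon$ for every $\beta$.

### 2.2 Non-identical witnesses

Given pairs $(p_i,q_i)$, define $m_i$ and $y_i$ as above. For $J\subseteq[n]$, put
$$u_J(\tau)=\sum_{i\in J}p_i(y_i\ge\tau),\qquad v_J(\sigma)=\sum_{j\in J}m_j(y_j\le\sigma\pi).$$
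With $\tau$ and $\sigma$ ranging as in Definition 2.1, define
$$\Gamma=\sup_{J,\tau,\sigma}\min\left\{\frac{u_J(\tau)}{\sigma},\frac{v_{J^c}(\sigma)}{\log(1/\tau)}\right\},\qquad \Lambda=\max\left\{\frac{\sum_iI(\Theta;X_i)}{H(\Theta)},\ \Gamma\right\}.$$
Both quantities depend only on the prior and the individual pairs.

**Theorem 2.5 (Realizability).** There is an absolute constant $c>0$ such that the following hold for every $n$ and every $\pi\in(0,1/2]$.

1. (Necessity) If the pairs are realizable, then $\Lambda\le32$.
2. (Sufficiency) If $\Lambda\le c$ and $\mathrm{TV}(p_i,q_i)\le1/2$ for all $i$, then the pairs are realizable.

Part 2 involves no approximation: the witnesses are exactly independent and have exactly the prescribed laws. The next statement needs no regularity condition.

**Corollary 2.6.** Given arbitrary pairs, replace each witness by one who reports her sample with probability $t$ and a blank otherwise. The supremum of the $t\in[0,1]$ for which the resulting pairs are realizable is $\asymp\min\{1,1/\Lambda\}$.

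### 2.3 More than two hypotheses

Now let $\Theta$ have an arbitrary nondegenerate prior on a finite set. Witness $i$ is specified by a channel $W_i=(p_{i,\theta})_\theta$ with output law $m_i$. Realizability and $n^\perp$ are defined as before. Let
$$\eta(W_1,\dots,W_n)=\sup_U\frac{\sum_iI(U;X_i)}{I(U;\Theta)},$$
where $U$ takes finitely many values, $I(U;\Theta)>0$, and each $U\to\Theta\to X_i$ is a Markov chain. For one channel, $\eta(W)$ is the strong data processing constant of $W$ at the given prior [AG76, AGKN13].

**Theorem 2.7 (Many hypotheses).** Realizable channels satisfy $\eta(W_1,\dots,W_n)\le1$. Conversely, there is an absolute constant $c_0>0$ such that the channels are realizable whenever $\eta(W_1,\dots,W_n)\le c_0^2$ and
$$|p_{i,\theta}(x)-m_i(x)|\le c_0\,m_i(x)\quad\text{for all }i,\theta,x.\tag{3}$$
In particular, every informative channel satisfying (3) has $n^\perp\asymp1/\eta(W)$.

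The constants do not depend on the number of hypotheses, the prior, or the alphabet. Condition (3) holds for every $\epsilon$-locally private channel with $e^\epsilon\le1+c_0$. In contrast with Corollary 2.3, random answers half of the time are no longer enough (Example 8.2).

## 3 Related work

Formula (1) is from [PJL24]. Kazemi, Pensia, and Jog [KPJ25] later gave an equivalent formula with sharper constants and a shorter proof. Threshold tests with erasures go back to Forney [For68].

Independent informative signals have been studied in probability and economics. Realizability for two witnesses and two hypotheses is understood exactly [GKRS91, ABST21, HST21]. For general $n$, Arieli, Babichenko, Sandomirskiy, and Tamuz [ABST21] give a dual criterion, which quantifies over all $n$-tuples of test functions, and show that the witness number is finite. Arieli and Babichenko [AB22] express the identical case as a convex-order comparison with a multinomial law, and make it explicit for two-valued signals. Exact realizability is #P-hard to decide even when each $X_i$ is a fair bit [GNR18].

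The closest work is that of He, Sandomirskiy, and Tamuz [HST21], who call such signals *private private*. They prove information-theoretic necessary conditions, including (2). The underlying inequality appears in Csiszár's conditional limit theorem [Csi84] and in the entropy proof of Chang's lemma [IMR14]. We know of no earlier explicit conditions that are necessary and sufficient up to constants for general signals and arbitrary $n$, and of no earlier link to sample complexity.

Theorem 2.7 is a relative of van Handel's theorem [vH25] that subgaussian vectors are dominated by Gaussian ones in the convex order. Its proof uses the Bernoulli theorem of Bednorz and Latała [BL14], in the distributional form of Liu and Zadik [LZ26]. The proof of Theorem 2.5 is elementary.

## 4 Preliminaries

**Notation.** Alphabets are finite, and symbols with $m_i(x)=0$ are discarded. Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and inequalities between distributions are pointwise. We write $\mu=\prod_im_i$.

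Taking $f=\mathbb P(\Theta=1\mid X_1,\dots,X_n)$ shows that the pairs $(p_i,q_i)$ are realizable if and only if some function $f$ with values in $[0,1]$ satisfies
$$\mathbb E_\mu[f\mid X_i=x]=y_i(x)\quad\text{for all }i,x.\tag{4}$$

**Fact 4.1 (Superadditivity).** If a distribution $P\le e^s\mu$ has marginals $r_i$, then $\sum_i\mathrm{KL}(r_i,m_i)\le\mathrm{KL}(P,\mu)\le s$.

The following estimates are proved in Appendix A.

**Claim 4.2.** Let $r,r',p,m$ be distributions on a finite set, with $m>0$.

- (a) If $r\le\frac23m$ on a set $B$, then $\mathrm{KL}(r,m)\ge m(B)/16$.
- (b) If $T\ge\log2$, then $r\big(\log(r/m)\ge T/4\big)\le50\,\mathrm{KL}(r,m)/T$.
- (c) If $p=(1-w)r+wr'$ with $0\le w\le1/2$, then $\mathrm{KL}(r,m)\le64\big(\mathrm{KL}(p,m)+w\,\mathrm{KL}(r',m)\big)$.

## 5 Proof sketch of Theorem 2.5

For necessity, we condition on the event that some witness in $J$ declares $1$. After this, conditioning on $\Theta=1$ costs only about $\log(1/\tau)$ nats. By Fact 4.1, that is the entire budget for making declarations of $0$ rarer among the other witnesses.

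For sufficiency, we need a law $P\le\mu/\pi$ with marginals $p_i$. The natural candidate is $\prod_ip_i$ with its large likelihood ratios removed. This runs into two problems. A single symbol with posterior at least $\sqrt\pi$ can use up most of the allowed ratio $1/\pi$. Also, removing any set disturbs the marginals.

We handle such *strong* symbols first, by a priority rule in the spirit of Border's hierarchical auctions [Bor91]. The most confident witness prevails unless she is vetoed by one with a sufficiently small posterior. The bound on $\Gamma$ lets us choose veto thresholds that both sides can afford. On the remaining symbols, the set to be removed is rare even after conditioning on any one coordinate. We show that such a set can be removed with no change at all to the marginals.

## 6 Necessity

*Proof of Theorem 2.5, part 1.* Fix a realizing joint law. Superadditivity gives $\sum_iI(\Theta;X_i)\le H(\Theta)$. To bound $\Gamma$, fix $J,\tau,\sigma$. It suffices to show that $u_J(\tau)\ge3\sigma$ implies $v_{J^c}(\sigma)\le32\log(1/\tau)$.

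For each $i\in J$, toss a fresh coin with heads probability $3\sigma/u_J(\tau)$. Let $E_i$ be the event that it shows heads and $y_i(X_i)\ge\tau$, and let $E=\bigcup_{i\in J}E_i$. With $\alpha=3\sigma\pi$,
$$\sum_{i\in J}\mathbb P(E_i,\Theta=1)=\alpha,\qquad \sum_{i\in J}\mathbb P(E_i)\le\frac\alpha\tau.$$
Hence $\mathbb P(E,\Theta=0)\le\alpha(1/\tau-1)$. The $E_i$ are independent and $\alpha\le\pi\le\tau^2$, so Bonferroni's inequality gives
$$\mathbb P(E,\Theta=1)\ge\alpha-\sum_{i<i'}\mathbb P(E_i)\mathbb P(E_{i'})\ge\alpha-\frac{\alpha^2}{2\tau^2}\ge\frac\alpha2.$$
It follows that
$$\mathbb P(\Theta=1\mid E)\ge\frac{\tau}{2-\tau}\ge\tau^2,\qquad \mathbb P(E\mid\Theta=1)\ge\frac{3\sigma}2.\tag{5}$$

Let $P$ be the law of $(X_j)_{j\notin J}$ given $E\cap\{\Theta=1\}$, with marginals $r_j$. These samples are independent of $E$, so the first part of (5) gives $P\le\tau^{-2}\prod_{j\notin J}m_j$. The second part gives $r_j\le2p_j/(3\sigma)$, and therefore $r_j\le\frac23m_j$ on $\{y_j\le\sigma\pi\}$. By Claim 4.2(a) and Fact 4.1,
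$$\frac{v_{J^c}(\sigma)}{16}\le\sum_{j\notin J}\mathrm{KL}(r_j,m_j)\le2\log(1/\tau).\qquad\blacksquare$$

## 7 Sufficiency

In this section, assume that $\Lambda\le c$ and $\mathrm{TV}(p_i,q_i)\le1/2$ for all $i$. We construct a solution $f=f_1+f_2$ of (4).

Put $T=\log(1/\pi)\ge\log2$. Since $I(\Theta;X_i)\ge\pi\,\mathrm{KL}(p_i,m_i)$ and $H(\Theta)\le\pi T+\pi\le3\pi T$, we have
$$\sum_i\mathrm{KL}(p_i,m_i)\le3cT.\tag{6}$$
Let $A_i=\{y_i\ge\sqrt\pi\}$ be the set of strong symbols of witness $i$. On $A_i$ we have $m_i\le\sqrt\pi\,p_i$. Taking $c\le1/4800$, Claim 4.2(b) gives
$$a:=\sum_ip_i(A_i)\le150c\le\frac1{32},\qquad \sum_im_i(A_i)\le\sqrt\pi\,a.\tag{7}$$

### 7.1 Strong symbols

**Proposition 7.1.** There is a function $f_1$ with values in $[0,1]$, vanishing when no coordinate is strong, such that $\mathbb E_\mu[f_1\mid X_i=x]\le y_i(x)$ for all $i$ and $x$, with equality for $x\in A_i$.

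For $\tau\in[\sqrt\pi,1]$, write $u_{-j}(\tau)=u_{[n]\setminus\{j\}}(\tau)\le a$, and define the *veto sets*
$$B_j(\tau)=\{z: y_j(z)<4\pi\,u_{-j}(\tau)\}.$$
They shrink as $\tau$ grows. On $B_j(\tau)$ we have $p_j\le m_j/8$, so $\frac78m_j(B_j(\tau))\le\mathrm{TV}(p_j,m_j)\le\frac12$. Together with (7), this gives
$$m_j\big(A_j\cup B_j(\tau)\big)\le\frac47+\frac1{32}\le\frac23.\tag{8}$$

**Claim 7.2 (Vetoes are affordable).** For all $\tau\in[\sqrt\pi,1]$, we have $\prod_j\big(1-m_j(B_j(\tau))\big)\ge\tau$.

*Proof.* Let $k\ge1$ be the first index with $u_{[k]}(\tau)\ge u_{[n]}(\tau)/2$. Split $[n]$ into $\{1,\dots,k-1\}$, $\{k\}$, and $\{k+1,\dots,n\}$. For each of these groups $L$ and each $j\in L$, we have $u_{-j}(\tau)\le2u_{L^c}(\tau)$.

If $u_{L^c}(\tau)=0$, the veto sets in $L$ are empty. Otherwise, let $\sigma=8u_{L^c}(\tau)\le1/4$. Then $B_j(\tau)\subseteq\{y_j\le\sigma\pi\}$ for $j\in L$. Since $u_{L^c}(\tau)/\sigma=1/8>c\ge\Gamma$, the definition of $\Gamma$ forces $v_L(\sigma)\le c\log(1/\tau)$. For $\tau=1$, apply that definition with the same $\sigma$ and thresholds increasing to $1$.

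Summing over the groups gives $\sum_jm_j(B_j(\tau))\le3c\log(1/\tau)$. As $1-s\ge e^{-2s}$ on $[0,2/3]$, the product is at least $\tau^{6c}\ge\tau$. $\blacksquare$

*Proof of Proposition 7.1.* Consider a point $(x_1,\dots,x_n)$ with at least one strong coordinate. Call it *vetoed* if $x_j\in B_j(\max_iy_i(x_i))$ for some $j$. For parameters $t_i(x)\in[0,1]$ to be chosen, set
$$f_1=\begin{cases}0&\text{if the point is vetoed},\\ t_i(x_i)&\text{if it is not vetoed and only coordinate }i\text{ is strong},\\ 1&\text{if it is not vetoed and several coordinates are strong}.\end{cases}$$
At all other points, set $f_1=0$.

*Equality on strong symbols.* Fix $x\in A_i$ and let $\tau=y_i(x)$. Then
$$\mathbb E_\mu[f_1\mid X_i=x]=\alpha+t_i(x)\beta,\qquad \beta=\prod_{j\ne i}\big(1-m_j(A_j\cup B_j(\tau))\big),$$
where $\alpha$ is the conditional probability of another strong coordinate and no veto. Neither $\alpha$ nor $\beta$ depends on the parameters. By (7), $\alpha\le\sqrt\pi\le\tau$. The sum $\alpha+\beta$ is the conditional probability of no veto. The largest posterior is at least $\tau$ and the veto sets shrink, so Claim 7.2 gives $\alpha+\beta\ge\tau$. We can therefore choose $t_i(x)\in[0,1]$ with $\alpha+t_i(x)\beta=\tau$.

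*Inequality on the other symbols.* Fix $j$ and $z\notin A_j$. For $i\ne j$ and $x\in A_i$, with $\beta$ as above, (7) and (8) give
$$\mathbb E_\mu[f_1\mid X_i=x,X_j=z]\le\sqrt\pi+3t_i(x)\beta\le4y_i(x).$$
Let $S$ be the set of pairs $(i,x)$ with $i\neq j$, $x\in A_i$, and $z\notin B_j(y_i(x))$. If $X_j=z$ and $f_1>0$, then a coordinate $i$ of largest posterior has $(i,X_i)\in S$. Consequently,
$$\mathbb E_\mu[f_1\mid X_j=z]\le\sum_{(i,x)\in S}4m_i(x)y_i(x)=4\pi\sum_{(i,x)\in S}p_i(x).$$
If $S$ is empty, we are done. Otherwise, let $\tau_0$ be the smallest value of $y_i(x)$ on $S$. The right side is at most $4\pi u_{-j}(\tau_0)$, which is at most $y_j(z)$ because $z\notin B_j(\tau_0)$. $\blacksquare$

### 7.2 The remaining symbols

We use the following lemma, whose proof is deferred to Section 7.3.

**Lemma 7.3 (Exact repair of marginals).** Let $\rho$ be a product distribution on a finite set. Suppose that $\rho(E^c\mid X_i=x)\le10^{-5}$ for every $i$ and every $x$ of positive probability. Then some distribution $P\le1.1\rho$ is supported on $E$ and has the same marginals as $\rho$.

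*Proof of Theorem 2.5, part 2.* Let $w=\mathbb E_\mu[f_1]/\pi$. A union bound over the strong symbols gives $w\le a$. Let $r_j'$ be the marginals of the distribution $f_1\mu/(\pi w)$; if $w=0$, omit the terms involving them. By Proposition 7.1,
$$r_j=\frac{p_j-wr_j'}{1-w}$$
is a distribution that vanishes on $A_j$. Fact 4.1 gives $\sum_j\mathrm{KL}(r_j',m_j)\le T+\log(1/w)$. By Claim 4.2(c) and (6),
$$\sum_j\mathrm{KL}(r_j,m_j)\le64\big(3cT+wT+w\log(1/w)\big)\le\frac{10^{-5}}{50}\,T.\tag{9}$$
The last step holds for a small enough absolute constant $c$, since $w\le150c$ and $T\ge\log2$.

Let $\rho=\prod_jr_j$ and $E=\{(1-w)\rho\le\pi^{-3/4}\mu\}$. If $r_j(z)>0$, then $z$ is not strong, so $(1-w)r_j(z)\le p_j(z)\le\pi^{-1/2}m_j(z)$. Given $X_j=z$, the event $E^c$ therefore implies
$$\sum_{i\neq j}\log\frac{r_i(X_i)}{m_i(X_i)}>\frac T4.$$
Claim 4.2(b), applied to the product distributions over $i\ne j$, and (9) bound the probability of this event by $10^{-5}$.

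Take $P$ from Lemma 7.3 and put $f_2=\pi(1-w)P/\mu$. Then $0\le f_2\le1.1\pi^{1/4}<1$. Moreover, $f_2$ vanishes when some coordinate is strong, so $f=f_1+f_2$ takes values in $[0,1]$. Finally,
$$\mathbb E_\mu[f\mid X_j=z]=\frac{\pi wr_j'(z)+\pi(1-w)r_j(z)}{m_j(z)}=y_j(z),$$
which is (4). $\blacksquare$

### 7.3 Proof of Lemma 7.3

We repeatedly truncate the Hájek projection of the error. The scheme of truncating and iterating is familiar from harmonic analysis [dLKK77].

Work on the support of $\rho$, with all expectations under $\rho$, and define
$$\|R\|^2=\max_{i,x}\mathbb E[R^2\mid X_i=x].$$
Given a function $R$, let
$$\xi_j=\mathbb E[R\mid X_j]-\mathbb ER,\qquad S=\mathbb ER+\sum_j\xi_j,\qquad F=S\,\mathbf 1_E\,\mathbf 1\{|S|\le15\|R\|\},\qquad R'=S-F.$$
By independence, $\mathbb E[R\mid X_i]=\mathbb E[S\mid X_i]=\mathbb E[F+R'\mid X_i]$ for every $i$.

We claim that $\|R'\|\le\|R\|/2$. By homogeneity, assume $\|R\|=1$. The $\xi_j$ are independent and centered, with $|\xi_j|\le2$. Bessel's inequality gives $\sum_j\mathbb E\xi_j^2\le\mathbb ER^2\le1$. Thus
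$$\mathbb E\Big(\sum_{j\ne i}\xi_j\Big)^4\le3\Big(\sum_j\mathbb E\xi_j^2\Big)^2+\sum_j\mathbb E\xi_j^4\le7.$$
Since $S=\mathbb E[R\mid X_i]+\sum_{j\ne i}\xi_j$, Minkowski's inequality gives $\mathbb E[S^4\mid X_i]\le(1+7^{1/4})^4<49$. The function $R'$ equals $S$ on $E^c\cup\{|S|>15\}$ and vanishes elsewhere. By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb E[R'^2\mid X_i]\le7\sqrt{10^{-5}+49/15^4}<\frac14,$$
which proves the claim.

Start from $R_0=\mathbf 1_{E^c}$ and iterate, obtaining $F_k$ and $R_{k+1}$ from $R_k$. The sum $F_*=\sum_{k\ge0}F_k$ vanishes outside $E$ and satisfies $|F_*|\le30\|R_0\|<0.1$. Since $\|R_k\|\to0$, we also have $\mathbb E[F_*\mid X_i]=\mathbb E[\mathbf 1_{E^c}\mid X_i]$. Hence $P=(\mathbf 1_E+F_*)\rho$ has the required properties. $\blacksquare$

### 7.4 Proofs of Theorem 2.2 and the corollaries

*Proof of Theorem 2.2.* Write $N=H(\Theta)/I(\Theta;X)$. The regularity condition gives $\mathrm{TV}(p,q)\le\sqrt2\,\mathrm h(p,q)\le1/2$. For $n\ge2$ copies of $(p,q)$, the definitions give
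$$\lfloor n/2\rfloor/\kappa\le\Gamma\le n/\kappa.$$
Part 1 of Theorem 2.5 and (2) yield $n^\perp\le\min\{N,1+64\kappa\}$. One witness is always realizable, so part 2 yields $n^\perp\ge\max\{1,\lfloor c\min\{N,\kappa\}\rfloor\}$. Thus $n^\perp\asymp\min\{N,1+\kappa\}$, and (1) completes the proof. $\blacksquare$

*Proof of Corollary 2.3.* If $p\le q/\sqrt\pi$, then $y\le\sqrt\pi/(\sqrt\pi+1-\pi)<\sqrt\pi$. If $p\ge q/4$, then $y>\pi/4$. In either case, $\kappa=\infty$.

The pair in part 2 has the same mixture $m$ and has posteriors at least $\pi/2$, so again $\kappa=\infty$. By convexity, its Hellinger divergence and mutual information are at most those of $(p,q)$. Inequality (13) of Appendix A shows that its mutual information is at least $I(\Theta;X)/16$. Now apply Theorem 2.2 and (1). $\blacksquare$

*Proof of Corollary 2.6.* The blank has posterior $\pi$, so it contributes to neither $u_J$ nor $v_J$. All other posteriors are unchanged. The new pairs therefore have parameter $t\Lambda$ and total variation distances at most $t$. They are realizable for $t\le\min\{1/2,c/\Lambda\}$, and are not realizable for $t>32/\Lambda$. $\blacksquare$

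## 8 More than two hypotheses

For $g,g'\in\mathbb R^n$ and $t>0$, let $\varphi_t(g,g')=\sum_i\min\{1,(g_i-g_i')^2/t^2\}$.

**Fact 8.1 ([LZ26, Theorem 2.1]).** Let $G$ be a random vector in $\mathbb R^n$ taking finitely many values. Let $\mathrm{RD}(t)$ be the infimum of $I(G;G')+\mathbb E\varphi_t(G,G')$ over couplings in which $G'$ has the law of $G$. Then
$$\int_0^\infty\mathrm{RD}(t)\,dt\asymp\max\mathbb E\langle\varepsilon,G\rangle,$$
where the maximum is over couplings of $G$ with a uniform $\varepsilon\in\{\pm1\}^n$.

Step 2 below follows the use of Jensen's inequality in [BM22]. Step 3 is a clipped chaining argument of the kind behind the decompositions in [BL14, LZ26].

*Proof of Theorem 2.7.* For necessity, generate $U$ from $\Theta$ independently of the witnesses. Then
$$\sum_iI(U;X_i)\le I(U;X_1,\dots,X_n)\le I(U;\Theta).$$

For sufficiency, consider all couplings of the prior with $\mu$. The resulting tuples of laws of $(\Theta,X_i)$ form a compact convex set. By separation, it suffices to show that for all real functions $g_i(\theta,x)$,
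$$V_0:=\sum_i\mathbb E\sum_xp_{i,\Theta}(x)g_i(\Theta,x)\ \le\ V:=\max_{\text{couplings}}\mathbb E\sum_ig_i(\Theta,X_i).$$
Subtracting a function of $\theta$ from $g_i$ changes both sides equally. We may thus assume that each $g_i(\theta,\cdot)$ has mean zero under $m_i$. The independent coupling then shows that $V\ge0$.

**Step 1: Symmetrization.** Let $\omega=(X_i^+,X_i^-)_{i\le n}$ consist of independent samples $X_i^\pm\sim m_i$, independent of $\Theta$. Define vectors $G_\theta,Z_\theta\in\mathbb R^n$, depending on $\omega$, by
$$G_{\theta,i}=\frac{g_i(\theta,X_i^+)-g_i(\theta,X_i^-)}2,\qquad Z_{\theta,i}=\frac{p_{i,\theta}}{m_i}(X_i^+)-\frac{p_{i,\theta}}{m_i}(X_i^-).$$
Then $V_0=\mathbb E\langle G_\Theta,Z_\Theta\rangle$, $\mathbb E[Z_\Theta\mid\omega]=0$, and $\|Z_\theta\|_\infty\le2c_0$. We have $\chi^2(r,m)\le4\,\mathrm{KL}(r,m)$ whenever $r\le2m$. Hence, for $c_0\le1$ and any finitely valued $U$ with $(U,\Theta)$ independent of $\omega$,
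$$\mathbb E\big\|\mathbb E[Z_\Theta\mid U,\omega]\big\|_2^2=2\sum_i\mathbb E\,\chi^2\big(\mathbb E[p_{i,\Theta}\mid U],m_i\big)\le8c_0^2\,I(U;\Theta).\tag{10}$$

For each $\omega$, couple $\Theta$ with uniform signs $\varepsilon$ so as to maximize $\mathbb E[\langle\varepsilon,G_\Theta\rangle\mid\omega]$. Each of $\Theta$ and $\varepsilon$ is then independent of $\omega$. So the samples $X_i=X_i^{\varepsilon_i}$ have joint law $\mu$, and $\mathbb E\sum_ig_i(\Theta,X_i)=\mathbb E\langle\varepsilon,G_\Theta\rangle$. Applying Fact 8.1 to $G_\Theta$ for each $\omega$ gives
$$\int_0^\infty\mathbb E_\omega\mathrm{RD}_\omega(t)\,dt\lesssim V.$$

**Step 2: Approximations that do not depend on $\omega$.** Let $d_t(\theta,\theta')=\mathbb E_\omega\varphi_t(G_\theta,G_{\theta'})$. The summands of $\varphi_t(G_\theta,G_{\theta'})$ are independent and lie in $[0,1]$, where $e^{-s}\le1-s/2$. Hence $\mathbb E_\omega e^{-\varphi_t(G_\theta,G_{\theta'})}\le e^{-d_t(\theta,\theta')/2}$. With $\Theta'$ an independent copy of $\Theta$, the Gibbs variational principle and Jensen's inequality give
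$$\mathbb E_\omega\mathrm{RD}_\omega(t)\ge-\mathbb E_{\omega,\Theta}\log\mathbb E_{\Theta'}e^{-\varphi_t(G_\Theta,G_{\Theta'})}\ge-\mathbb E_\Theta\log\mathbb E_{\Theta'}e^{-d_t(\Theta,\Theta')/2}=:\Phi(t).$$

For $k\in\mathbb Z$, draw $\Theta_k$ from the prior tilted by $e^{-d_{2^k}(\Theta,\cdot)/2}$. Make these draws conditionally independent given $\Theta$, and independent of $\omega$. Put $I_k=I(\Theta;\Theta_k)$ and $D_k=\mathbb E\,d_{2^k}(\Theta,\Theta_k)$. Then
$$\Phi(2^k)=\mathbb E\,\mathrm{KL}(P_{\Theta_k\mid\Theta},P_\Theta)+D_k/2\ge I_k+D_k/2.$$
Since $\Phi$ is nonincreasing, we conclude that
$$\sum_k2^k(I_k+D_k)\lesssim V.\tag{11}$$

**Step 3: Chaining.** Let $e_k$ be $G_\Theta-G_{\Theta_k}$ with all coordinates of magnitude greater than $2^k$ set to zero. Let $\Delta_k$ be $G_{\Theta_k}-G_{\Theta_{k+1}}$ with each coordinate clipped to $[-3\cdot2^k,3\cdot2^k]$.

If a coordinate is set to zero in neither $e_k$ nor $e_{k+1}$, then $\Delta_k=e_{k+1}-e_k$ in that coordinate. Every other coordinate contributes at least $1$ to $\varphi_{2^k}(G_\Theta,G_{\Theta_k})+\varphi_{2^{k+1}}(G_\Theta,G_{\Theta_{k+1}})$. Therefore
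$$\mathbb E\|\Delta_k\|_2^2\le9\cdot4^k(D_k+D_{k+1}),\qquad \mathbb E\|e_{k+1}-e_k-\Delta_k\|_1\le6\cdot2^k(D_k+D_{k+1}).$$

The vector $\Delta_k$ is a function of $\omega$ and $U=(\Theta_k,\Theta_{k+1})$, and $I(U;\Theta)\le I_k+I_{k+1}$. Bound $\mathbb E\langle\Delta_k,Z_\Theta\rangle$ by conditioning on $(U,\omega)$ and using Cauchy–Schwarz with (10). Bound the remainder using $\|Z_\Theta\|_\infty\le2c_0$. This gives
$$\mathbb E\langle e_{k+1}-e_k,Z_\Theta\rangle\lesssim c_0\,2^k(I_k+I_{k+1}+D_k+D_{k+1}).$$

Since $e_k\to0$ uniformly as $k\to-\infty$, summing and using (11) yields $\mathbb E\langle e_K,Z_\Theta\rangle\lesssim c_0V$ for every $K$. For large $K$, we have $e_K=G_\Theta-G_{\Theta_K}$. As $K\to\infty$, the law of $(\Theta,\Theta_K)$ tends to a product law, so $\mathbb E\langle G_{\Theta_K},Z_\Theta\rangle\to0$. Hence $V_0\lesssim c_0V$, and $V_0\le V$ for a small enough absolute constant $c_0$.

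Finally, $n$ copies of $W$ have $\eta=n\,\eta(W)$. Thus $\max\{1,\lfloor c_0^2/\eta(W)\rfloor\}\le n^\perp\le1/\eta(W)$. $\blacksquare$

**Example 8.2 (A lower bound on the likelihood ratios is not enough).** Let $\Theta$ be uniform on $\{0,1\}^d$. With probability $1/2$, the sample reveals each bit of $\Theta$ independently with probability $\epsilon$. Otherwise, it does the same for an independent uniform string. Then $p_\theta\ge m/2$, and $\eta(W)\le\epsilon$ by tensorization of $\eta$ [AG76] and data processing.

Each witness is consistent with $\Theta$ with probability at least $1/2$. Two independent witnesses are consistent with each other with probability $(1-\epsilon^2/2)^d$. For three witnesses, Bonferroni's inequality would give $1\ge3/2-3(1-\epsilon^2/2)^d$. Hence $n^\perp\le2$ for large $d$, however small $\epsilon$ is.

## 9 Discussion

For two hypotheses, the number of conditionally independent samples needed for a test is, up to constants, also the number of independent witnesses that can exist, unless confident witnesses are forced to contradict each other. For many hypotheses, our answer covers only weak samples. We do not know whether $n^\perp\asymp1/\eta(W)$ whenever the likelihood ratios lie in $[1/R,R]$, with constants depending only on $R$. Example 8.2 shows that a formula for all channels would have to account for further kinds of conflict. It would also be interesting to determine how the witness number changes when only $k$-wise independence is required.

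## A Auxiliary results

*Proof of Claim 4.2.* Let $\psi(s)=s\log s-s+1\ge0$, so that $\mathrm{KL}(r,m)=\sum_xm(x)\psi(r(x)/m(x))$.

(a) The function $\psi$ decreases on $[0,1]$, and $\psi(2/3)>0.063>1/16$.

(b) Where $r>0$, we have $m\,\psi(r/m)=r\,\gamma(\log(r/m))$, with $\gamma(\ell)=\ell-1+e^{-\ell}$. The function $\gamma$ is nonnegative and convex, and $\gamma(0)=0$. So for $\ell\ge T/4$,
$$\gamma(\ell)\ge\frac{T}{\log2}\,\gamma\Big(\frac{\log2}4\Big)\ge\frac T{50}.$$
Markov's inequality gives the claim.

(c) Let $\Psi(s)=|s|\log(1+|s|)$. For $s\ge-1$,
$$\tfrac12\Psi(s)\le\psi(1+s)\le2\Psi(s).\tag{12}$$
For $s\ge0$, this follows from $2s/(2+s)\le\log(1+s)\le s$. For $s\in[-1,0]$, both $\Psi(s)$ and $\psi(1+s)$ lie in $[s^2/2,s^2]$. In addition, $\Psi(\lambda s)\le\max\{\lambda,\lambda^2\}\Psi(s)$ for $\lambda\ge0$.

Put $s=p/m-1$ and $s'=r'/m-1$. Then
$$|r/m-1|=\frac{|s-ws'|}{1-w}\le4\max\{|s|,w|s'|\},$$
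and so
$$\psi(r/m)\le32\big(\Psi(s)+w\Psi(s')\big)\le64\big(\psi(p/m)+w\,\psi(r'/m)\big).$$
Summing against $m$ proves (c). $\blacksquare$

Finally, (12) gives $\psi(1+s/2)\ge\Psi(s)/8\ge\psi(1+s)/16$. Therefore, for every distribution $r$,
$$\mathrm{KL}\Big(\frac{r+m}2,m\Big)\ge\frac1{16}\mathrm{KL}(r,m).\tag{13}$$
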